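\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\SOL}{\mathrm{SOL}(f,g)}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\lc}{lc}

\title[Effective error bounds for complementarity problems]{Effective error bounds for complementarity problems with polynomial data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
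For polynomial maps $f,g$ of degree at most $d\ge2$ in $n$ variables, let $\SOL$ be the set of points with $f(x)\ge0$, $g(x)\ge0$ and $\langle f(x),g(x)\rangle=0$. Pham and Nguyen proved a H\"olderian error bound for this set on compact sets, with an explicit exponent and an unspecified constant. We prove a global bound in which the constant is explicit as well. If every component of $f$ and $g$ has integer coefficients whose absolute values sum to at most $H$, then, in the maximum norm,
\[
\min\{1,\dist(x,\SOL)\}\le 2(4ndH)^{3n+2}(1+\|x\|)\,\|\min\{f(x),g(x)\}\|^{1/\alpha}
\]
for all $x\in\R^n$, with an explicit $\alpha\le d(2d-1)^{n-1}$. For fixed $n$, the dependence on $H$ has the best possible order. For sparse data, $n$ can be replaced in both the constant and the exponent by a parameter of the sparsity pattern. We also treat algebraic and arbitrary real coefficients.
\end{abstract}

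\maketitle

\section{Introduction}

Let $f,g\colon\R^n\to\R^m$ be polynomial maps of degree at most $d$. The \emph{polynomial complementarity problem} $\mathrm{PCP}(f,g)$ asks for a point $x\in\R^n$ with
\[
f(x)\ge0,\qquad g(x)\ge0,\qquad \langle f(x),g(x)\rangle=0.
\]
The usual case is $m=n$. Allowing any $m$ includes all finite systems of polynomial inequalities (take $g=0$). The solution set $\SOL$ is the zero set of the \emph{natural map}
\[
\m(x):=\min\{f(x),g(x)\},
\]
where the minimum is taken in each component.

For $m=n$, Pham and Nguyen \cite[Theorem~5.1]{PN} showed that every compact set $K\subset\R^n$ admits a constant $c>0$ with
\begin{equation}\label{PN}
c\,\dist(x,\SOL)^{\alpha}\le\|\m(x)\|\quad\text{for all }x\in K,
\end{equation}
where $\alpha=(d+1)(3d)^{3n-2}$. Their proof rests on the error bound of Li, Mordukhovich and Pham \cite{LMP} and gives no value for $c$. Without such a value, \eqref{PN} says nothing about the distance from any particular approximate solution to a true one.

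Much of the related literature concerns the exponent. Koll\'ar \cite{Ko} obtained the exponent $\binom{n-1}{\lfloor (n-1)/2\rfloor}d^n$ at an isolated solution of a system of polynomial inequalities. Kurdyka, Spodzieja and Szlachci\'nska \cite{KSS} gave local and global exponents for semialgebraic maps. For $m$ convex polynomial inequalities, Yi, Li and Pong \cite{YLP} recently obtained the exponent $d^{\min\{m,n\}}$. In all these results the constant is unspecified.

Less is known about the constant. For linear systems with integer data, Cramer's rule bounds the constant in Hoffman's inequality \cite{Ho}. For complex zeros there are the estimates of Brownawell \cite{Br}. Over the reals, the closest results are those of Solern\'o \cite{So} and of Basu and Mohammad-Nezhad \cite{BM} on the \L ojasiewicz inequality between two semialgebraic functions. If the graphs are described by polynomials of degree $d$ with integer coefficients of $\tau$ bits, then \cite[Theorem~1]{BM} gives the exponent $(8d)^{2(n+7)}$ and a constant whose logarithm is at most $\tau\min\{d^{O(n^2)},d^{O(n\log d)}\}$. The graph of a distance function, however, has much larger degree than the data. The resulting error bound \cite[Theorem~2]{BM} has exponent $d^{O(n^2)}$ and is stated without a value for the constant.

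The purpose of this paper is to make \eqref{PN} fully effective. We assume $d\ge2$ and put
\begin{equation}\label{K}
\mathscr K(n,d):=\max_{1\le k\le n}\binom{n-1}{k-1}d^k(d-1)^{n-k}\ \le\ d(2d-1)^{n-1}.
\end{equation}
The numbers under the maximum are Koll\'ar's counts of critical points \cite[Corollary~14]{Ko}. Our main concern is the constant that goes with this exponent. The results are the following.

\begin{enumerate}
\item[(i)] Suppose that every $f_i$ and $g_i$ has integer coefficients whose absolute values sum to at most $H$. Then, in the maximum norm and for all $x\in\R^n$,
\[
\min\{1,\dist(x,\SOL)\}\le 2(4ndH)^{3n+2}(1+\|x\|)\,\|\m(x)\|^{1/\mathscr K(n,d)}
\]
(Theorem~\ref{Main}). The solution set may be singular, unbounded or empty. The bound does not involve $m$. For sparse data, $n$ can be replaced by a parameter $\nu\le n$ of the sparsity pattern, and the constant is then independent of the dimension too.

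\item[(ii)] The same inequality holds for arbitrary real data with some constant, so it contains \eqref{PN} with a smaller exponent. We give the constant explicitly for algebraic coefficients, and for most members of any polynomial family of problems defined over $\Z$ (Theorem~\ref{Real} and Proposition~\ref{Family}).

\item[(iii)] The estimate has the right order. For fixed $n\ge2$ and $H\ge\max\{d,3\}$, the worst value of $\log(1/c)$ in \eqref{PN}, over integer problems with a solution in $K=[-2,2]^n$, is of order $d^n\log H$. No choice of exponent lowers this order (Proposition~\ref{Sharp}).

\item[(iv)] If each $f_i$ and $g_i$ involves only the variables of one edge of a given graph, the best exponent is exactly $d^{\ell}$, where $\ell$ is the number of vertices of a longest path. It too comes with an explicit constant (Proposition~\ref{Graph}).
\end{enumerate}

The proof encloses $x$ in a small cube with rational vertices. If the cube contains no solution, a maximum of polynomials has a small positive local minimum on one of its faces. This minimum is an algebraic number, and we bound it from below while keeping separate track of the data and of the position of the face. Several ingredients are borrowed. The splitting of the problem into systems of inequalities is from \cite{PN}. Descending to a face of least dimension is a familiar device in the theory of Vitushkin variations; see \cite{YC}. Bounding a nonzero minimum by a deformation, a bihomogeneous resultant and Sombra's estimate \cite{Som} is the method of Jeronimo, Perrucci and Tsigaridas \cite{JPT}. Taking the lowest coefficient of a perturbed resultant is due to Canny \cite{Ca}.

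Section~\ref{S2} collects the tools. Section~\ref{S3} studies cubes that contain no solution. The error bounds are proved in Section~\ref{S4}, and their sharpness is examined in Section~\ref{S5}.

\section{Preliminaries}\label{S2}

\subsection{Notations}
Throughout, $\|x\|:=\max_i|x_i|$, and distances refer to this norm. As in \cite{PN}, we set $\dist(x,\emptyset):=1$. Cubes are closed and parallel to the axes. The \emph{length} $\|p\|_1$ of a polynomial $p$ is the sum of the absolute values of its coefficients, and $\var(p)$ is the set of indices $i$ such that $x_i$ occurs in $p$. For $p\ne0$, we write $\lc(p)$ for the leading coefficient in the lexicographic order. Finally,
\[
\mathscr P:=\{\pm f_i,\ \pm g_i\ :\ i=1,\dots,m\}.
\]

\subsection{The notion of reach}
The following parameter takes the place of the dimension. A reader interested only in dense data may take $\nu=n$ everywhere.

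\begin{definition}
A \emph{chain} is a sequence $(i_1,p_1),\dots,(i_r,p_r)$ with $p_a\in\mathscr P$ and pairwise distinct indices $i_a\in\var(p_a)$, such that
\[
i_a\in\var(p_1)\cup\dots\cup\var(p_{a-1})\quad\text{for }a\ge2.
\]
The chain \emph{covers} the set $\var(p_1)\cup\dots\cup\var(p_r)$. For an integer $\nu\ge1$, we say that $(f,g)$ has \emph{reach at most $\nu$} if no chain covers more than $\nu$ indices.
\end{definition}

\begin{example}\label{TwoStage}
Suppose that there are $n_0$ first-stage variables and any number of scenario blocks of $n_1$ variables each. Suppose that every $f_i$ and $g_i$ involves only first-stage variables and at most one block. A chain can enter a new block at a step $a\ge2$ only if $i_a$ is a first-stage index. Hence the reach is at most $n_0+(n_0+1)n_1$, whatever the number of scenarios.
\end{example}

\begin{lemma}\label{Circuit}
Let $(f,g)$ have reach at most $\nu$, let $p_1,\dots,p_k\in\mathscr P$, and let $\omega_j\in\R^n$ be supported in $\var(p_j)$. Suppose that $\omega_1+\dots+\omega_k=0$ and that these vectors have rank $k-1$. Then $V:=\bigcup_j\var(p_j)$ has at most $\nu$ elements, and at least $k-1$ indices lie in the supports of two or more of the $\omega_j$.
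\end{lemma}

\begin{proof}
Choose a set $B$ of $k-1$ indices whose columns in the matrix $(\omega_{ji})$ are linearly independent. Each of these columns is nonzero and has sum zero, which proves the second assertion.

The first row is minus the sum of the others, so the submatrix with rows $2,\dots,k$ and columns $B$ is nonsingular. A nonzero term of its determinant gives a bijection $b\colon\{2,\dots,k\}\to B$ with $\omega_{j,b(j)}\neq0$.

We now grow a tree on $\{1,\dots,k\}$ from the vertex $1$. Let $U\ne\emptyset$ be the set of vertices not yet attached. The $|U|$ columns $b(j)$, $j\in U$, are independent and have sum zero, so they cannot all be supported in $U$. Thus $\omega_{j',b(j)}\ne0$ for some $j\in U$ and $j'\notin U$. Join $j$ to $j'$ by an edge labelled $b(j)$. In the final tree, each element of $B$ labels exactly one edge, and the label of $\{j,j'\}$ lies in $\var(p_j)\cap\var(p_{j'})$.

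If there is an index $i\in V\setminus B$, root the tree at a vertex $j$ with $i\in\var(p_j)$. Assign $i$ to the root, and to every other vertex the label of the edge to its parent. Listing parents before children gives a chain that covers $V$. If $V=B\ne\emptyset$, delete a leaf, root the remaining tree at its neighbour, and assign to the root the label of the deleted edge. The same construction gives a chain that uses every index of $B$. In either case $|V|\le\nu$.
\end{proof}

\subsection{Resultants}
Let $F=(F_0,\dots,F_{s+r})$ be complex forms on $\mathbb P^s\times\mathbb P^r$ of bidegrees $(a_i,b_i)$, where $a_i\ge1$ and $b_i\in\{0,1\}$. The coordinates on $\mathbb P^s$ are $y_0,\dots,y_s$. Assume that either $r=0$ and all $b_i$ vanish, or $r\ge1$ and at most $s$ of the $b_i$ vanish. With brackets denoting the coefficient of a monomial in two indeterminates $h,l$, put
\[
D_i:=[h^sl^r]\prod_{j\ne i}(a_jh+b_jl),\qquad W:=[h^{s+1}l^r]\prod_{j}(a_jh+b_jl).
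\]

\begin{lemma}\label{Res}
There is an integer polynomial $\Res$ in the coefficients of $F$ with the following properties.
\begin{enumerate}
\item[(i)] It is irreducible over $\mathbb C$, homogeneous of degree $D_i$ in $F_i$, and vanishes exactly when the $F_i$ have a common zero.
\item[(ii)] $|\Res(F)|\le\prod_i\|F_i\|_1^{D_i}$.
\item[(iii)] Replacing $y_0$ by $\tau y_0$ in all the forms multiplies $\Res(F)$ by $\tau^W$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $s=r=0$ is trivial. Otherwise the supports of the dehomogenized forms are an essential family and generate $\Z^{s+r}$. Let $\Res$ be their mixed sparse resultant. Item (i) is standard, the $D_i$ being the mixed volumes; see \cite{GKZ,Som}. Item (ii) is \cite[Lemma~1.3]{Som}.

The action of $\mathrm{GL}_{s+1}(\mathbb C)$ on $y$ preserves the zero set of the irreducible polynomial $\Res$. It therefore multiplies $\Res$ by a character $\det^{W'}$. Scalar matrices give
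\[
(s+1)W'=\sum_ia_iD_i=[h^sl^r]\,\frac{\partial}{\partial h}\prod_j(a_jh+b_jl)=(s+1)W,
\]
and (iii) follows.
\end{proof}

\subsection{Small values of polynomials}

\begin{lemma}\label{Polya}
Let $G\neq0$ be a real polynomial of degree at most $N$ in $t$ variables, let $Q\subset\R^t$ be a cube of side $\delta$, and let $0<\eta\le1$. Then the set $\{z\in Q:|G(z)|<|\lc(G)|\,\eta^N\}$ has relative measure at most $4t\eta/\delta$ in $Q$.
\end{lemma}

\begin{proof}
By a theorem of P\'olya (see \cite{AZ}), the set $\{z\in\R:|P(z)|\le\eta^e\}$ has measure at most $4\eta$ for every monic polynomial $P$ of degree $e\ge1$. Write
\[
G=G_1(z_2,\dots,z_t)\,z_1^e+\text{terms of lower degree in }z_1 .
\]
Then $\lc(G_1)=\lc(G)$ and $\deg G_1\le N-e$. By Fubini's theorem, $|G|\ge|G_1|\eta^e$ outside a set of relative measure at most $4\eta/\delta$. Induction on $t$ finishes the proof, the case $t=0$ being trivial.
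\end{proof}

\section{Cubes without solutions}\label{S3}

In this section and the next, the components of $f$ and $g$ have degree at most $d$ and length at most $H$, where $d\ge2$ and $H\ge1$, and $(f,g)$ has reach at most $\nu$. We put
\begin{equation}\label{Par}
\Lambda:=4\nu dH,\qquad \alpha:=\mathscr K(\nu,d),\qquad \mu:=3\nu+2.
\end{equation}
Call $(f,g)$ \emph{bivariate} if every $f_i$ and every $g_i$ involves at most two variables. For such data, all statements of these two sections also hold with
\begin{equation}\label{Par2}
\alpha:=d^{\nu},\qquad\mu:=\nu(\nu+1).
\end{equation}

We first attach a finite family of polynomials to the problem. Consider a pair $\sigma=(J,T)$, where $J=\{p_1,\dots,p_k\}$ is a nonempty subset of $\mathscr P$ and $T\subset V:=\bigcup_j\var(p_j)$. Write $z:=(x_i)_{i\in T}$, and rename the variables indexed by $V\setminus T$ as $y_1,\dots,y_s$. Call $y_i$ \emph{shared} if it occurs in at least two members of $J$, and \emph{private} otherwise. Let $s'$ be the number of shared variables. We say that $\sigma$ is \emph{admissible} if
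\[
|V|\le\nu\qquad\text{and}\qquad s'\ge k-1.
\]
In that case $k\le s+1\le\nu+1$.

Let $\sigma$ be admissible. Introduce an indeterminate $v$ and indeterminates $u=(u_{ji})$, where $1\le j\le k$ and either $i=0$ or $y_i$ occurs in $p_j$. Put
\[
q_j:=p_j+u_{j0}+\sum_{i\ge1} u_{ji}y_i,
\]
and consider the system
\begin{equation}\label{Sys}
\begin{aligned}
q_j-v&=0&&\text{for }j=1,\dots,k,\\
\partial q_j/\partial y_i&=0&&\text{for each private $y_i$, where $y_i$ occurs in $p_j$},\\
\textstyle\sum_j\lambda_j\,\partial q_j/\partial y_i&=0&&\text{for each shared }y_i.
\end{aligned}
\end{equation}
If $s'=k-1$, we omit the third group and the variables $\lambda_j$, and set $r:=0$. If $s'\ge k$, then $k\ge2$, and we set $r:=k-1$. In both cases there are $s+r+1$ equations.

Homogenizing in $y$ with a variable $y_0$ gives forms $F_0,\dots,F_{s+r}$ on $\mathbb P^s\times\mathbb P^r$. The three groups have bidegrees $(d,0)$, $(d-1,0)$ and $(d-1,1)$. The first two groups contain $k':=k+s-s'$ forms, and $k'\le s$ when $r\geq1$. So Lemma~\ref{Res} applies.

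Next we define forms $\Phi_i$ of the same bidegrees. Let $\Phi_i:=y_i^{a_i}$ for $0\le i<k'$. If $r\ge1$, let the other $s'$ forms be the coefficients of the following polynomial in $\tau$:
\[
\Big(\sum_{i=k'}^{s}y_i^{d-1}\tau^{i-k'}\Big)\Big(\sum_{j=1}^k\lambda_j\tau^{j-1}\Big).
\]
The $\Phi_i$ have length at most $k$. They have no common zero, because a product of nonzero polynomials is nonzero. With one more indeterminate $w$, set
\begin{equation}\label{R}
R_\sigma(z,u,v,w):=\Res(F+w\Phi)=\sum_{\gamma,\beta,e}G_{\gamma,\beta,e}(z)\,w^\gamma u^\beta v^e .
\end{equation}
Let $E:=\sum_iD_i$. The coefficient of $w^E$ is $\Res(\Phi)\ne0$, so at every $z$ some $G_{\gamma,\beta,e}(z)$ is nonzero. Order the triples $(\gamma,\beta,e)$ by $\gamma$, then by $|\beta|$, then lexicographically by $\beta$, and then by $e$. We denote by $G_{\sigma,z}$ the first coefficient in \eqref{R} that does not vanish at the point $z$.

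\begin{proposition}\label{Cube}
Let $Q\subset\R^n$ be a cube disjoint from $\SOL$, and let $x\in Q$. Then there are a vertex $\xi$ of $Q$ and an admissible pair $\sigma=(J,T)$ such that, with $z:=(\xi_i)_{i\in T}$,
\[
0<|G_{\sigma,z}(z)|\le\Lambda^{\mu\alpha}\max\{1,\|\xi\|\}^\alpha\,\|\m(x)\|.
\]
\end{proposition}

The proof needs bounds on the degree and the size of $R_\sigma$.

\begin{lemma}\label{Size}
For every admissible $\sigma$, we have $E\le\mu\alpha$ and $\deg_zR_\sigma\le\alpha$. Moreover, for every $\rho\ge1$,
\begin{equation}\label{Sup}
|R_\sigma(z,u,v,w)|\le\Lambda^{\mu\alpha}\rho^\alpha
\end{equation}
at all complex points with $\|z\|\le\rho$ and $\|u\|,|v|,|w|\le1$. This remains true if $f$ and $g$ have complex coefficients.
\end{lemma}

\begin{proof}
For both choices of $r$,
\[
W=\binom{s'}{k-1}d^k(d-1)^{s-k+1}.
\]
In the three groups of \eqref{Sys}, the degrees $D_i$ are respectively
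\[
\binom{s'}{k-1}d^{k-1}(d-1)^{s-k+1},\quad \binom{s'}{k-1}d^{k}(d-1)^{s-k},\quad\binom{s'-1}{k-1}d^{k}(d-1)^{s-k}.
\]
We claim that $E\le\mu\alpha$, and that $W\le\alpha$ when $T\ne\emptyset$.

Take first the values \eqref{Par}, and note that $\mathscr K(\cdot,d)$ is nondecreasing. If $T\ne\emptyset$, then $s+1\le\nu$, so $W\le\mathscr K(s+1,d)\le\alpha$. If $s=0$, then $E=1$. If $s\ge1$, the inequality $\binom{s'}{k-1}\le\binom{s-1}{k-1}+\binom{s-1}{k-2}$ bounds the degrees in the first group by $2\mathscr K(s,d)$. The other degrees are at most $\mathscr K(s,d)$, since the second group is empty unless $s'\le s-1$. Hence $E\le(2k+s)\alpha\le(3\nu+2)\alpha$.

Take now bivariate data and the values \eqref{Par2}. Counting occurrences of variables gives $s+s'+|T|\le2k$, so there are two cases. If $s'=k-1$, then $W\le d^{s+1}$ and $E\le(s+1)d^s$. Otherwise $s=s'=k$ and $T=\emptyset$, and then $E\le k(k+1)d^k$. The claim follows in both cases.

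In each $F_i+w\Phi_i$, the coefficient of a monomial containing exactly $y_0^a$ has degree at most $a$ in $z$. By Lemma~\ref{Res}(iii), $\deg_zR_\sigma\le W$. Now replace $y_0$ by $y_0/\rho$. At the points considered in \eqref{Sup}, the resulting forms have length at most
\[
\max\{H+s+3,\ k(dH+2)\}\le\Lambda.
\]
Items (ii) and (iii) of Lemma~\ref{Res} give $|R_\sigma|\le\rho^W\Lambda^E$. This proves the lemma when $T\ne\emptyset$. When $T=\emptyset$ there is no variable $z$, and we use the last estimate with $\rho=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Cube}]
\emph{Step 1: a positive minimum inside a face.}
Let $\mathscr P_x\subset\mathscr P$ contain, for each $i$, the polynomials $-f_i$ and $-g_i$ and one of $f_i,g_i$ whose value at $x$ is $\m_i(x)$. Put $\varphi:=\max_{p\in\mathscr P_x}p$. Then $\varphi(x)=\|\m(x)\|=:\varepsilon$. Every point with $\varphi\le0$ is a solution, so $\varphi>0$ on $Q$.

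Among the faces of $Q$, including $Q$ itself, choose one of least dimension that meets $\{\varphi\le\varepsilon\}$, and call it $\Delta$. Then
\[
v_*:=\min_\Delta\varphi\in(0,\varepsilon],
\]
and $\varphi>\varepsilon$ on the relative boundary of $\Delta$, which is empty if $\Delta$ is a point. Let $\xi$ be a vertex of $\Delta$, and let $T_0$ be the set of indices of the coordinates that are constant on $\Delta$.

\emph{Step 2: an admissible pair.}
Let $\Bbbk$ be the countable field generated by $v_*$, the coordinates of $\xi$, and the coefficients of $f$ and $g$. For $p\in\mathscr P_x$ and $i\in\{0\}\cup(\var(p)\setminus T_0)$, choose real numbers $\bar u_{p,i}$ that are algebraically independent over $\Bbbk$. For positive integers $N$, put
\[
\varphi_N:=\max_{p\in\mathscr P_x}\Big(p+\frac1N\Big(\bar u_{p,0}+\sum_{i\in\var(p)\setminus T_0}\bar u_{p,i}x_i\Big)\Big).
\]
These functions tend to $\varphi$ uniformly on $\Delta$. So $v_N:=\min_\Delta\varphi_N$ tends to $v_*$, and for large $N$ it is attained at a point $x^N$ in the relative interior of $\Delta$.

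Consider the gradients at $x^N$ of the active perturbed polynomials, taken in the coordinates outside $T_0$. By first-order optimality, their convex hull contains $0$. Choose a minimal subset with this property, and let $J\subset\mathscr P_x$ be the corresponding set of polynomials. By minimality, the convex multipliers $\lambda_j^N$ are positive and the gradients are affinely independent. Since their affine hull contains $0$, they have rank $|J|-1$.

Passing to a subsequence, we may assume that $J$ does not depend on $N$. Lemma~\ref{Circuit}, applied to the gradients multiplied by the $\lambda_j^N$, shows that $\sigma:=(J,T_0\cap V)$ is admissible. From now on $T:=T_0\cap V$, $z:=(\xi_i)_{i\in T}$, and $\bar u$ denotes the numbers $\bar u_{p,i}$ with $p\in J$.

\emph{Step 3: an isolated solution.}
Regard \eqref{Sys}, with this $z$ and with $u=\bar u/N$, as a system in $s+r+1$ complex unknowns. These are $(y,v)$ if $r=0$, and $(y,v,\lambda_2,\dots,\lambda_k)$ with $\lambda_1=1$ if $r\ge1$. Step~2 provides a solution $\zeta_N$ with $v=v_N$ in which no $\lambda_j$ vanishes. We claim that $\zeta_N$ is isolated.

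Let $\zeta$ be any complex solution in which no $\lambda_j$ vanishes. Each equation of the second or third group can be solved for one parameter $u_{ji}$, where $y_i$ is the variable of differentiation. The equations of the first group can then be solved for the $u_{j0}$. Thus $s+r+1$ coordinates of $\bar u$ are rational functions over $\Bbbk$ of $\zeta$ and of the other coordinates of $\bar u$. The field $\Bbbk(\bar u,\zeta)$ is therefore generated over $\Bbbk$ by as many elements as $\bar u$ has coordinates. Since those coordinates are algebraically independent, $\zeta$ is algebraic over $\Bbbk(\bar u)$. Hence there are only countably many such solutions. They form an open subset of a complex algebraic set, so each of them is isolated.

\emph{Step 4: an equation for $v_*$.}
Let $(\gamma,\beta,e)$ be the index of $G_{\sigma,z}$, and write
\[
R_\sigma(z,u,v,w)=w^\gamma\sum_{\beta'}P_{\beta'}(v)\,u^{\beta'}+\text{terms of higher order in }w .
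\]
Here $P_{\beta'}\in\Bbbk[v]$, and $P_{\beta'}=0$ for $|\beta'|<|\beta|$.

An isolated zero of a square holomorphic system persists under small perturbations. So, for fixed $N$, the system $F+w\Phi=0$ has solutions with $y_0=1$ that tend to $\zeta_N$ as $w\to0$. The resultant vanishes at the corresponding values of $(v,w)$. Dividing by $w^\gamma$ and letting $w\to0$ gives
\[
\sum_{\beta'}P_{\beta'}(v_N)\,(\bar u/N)^{\beta'}=0.
\]
Multiplying by $N^{|\beta|}$ and letting $N\to\infty$ gives $\sum_{|\beta'|=|\beta|}P_{\beta'}(v_*)\,\bar u^{\beta'}=0$. The numbers $P_{\beta'}(v_*)$ lie in $\Bbbk$, so they all vanish. In particular $P_\beta(v_*)=0$.

\emph{Step 5: the estimate.}
Write $P_\beta(v)=v^eP(v)$. Then $P(0)=G_{\sigma,z}(z)\ne0$, and $P(v_*)=0$ because $v_*\ne0$. By \eqref{Sup} and Cauchy's inequality in $(u,w)$,
\[
|P(v)|\le A:=\Lambda^{\mu\alpha}\max\{1,\|\xi\|\}^\alpha\quad\text{for }|v|=1.
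\]
If $v_*\ge1$, then $|P(0)|\le A\le Av_*$. If $v_*<1$, the maximum principle for the polynomial $P(v)(1-v_*v)/(v-v_*)$ gives $|P(0)|\le Av_*$ as well. Since $v_*\le\|\m(x)\|$, the proposition follows.
\end{proof}

\section{Error bounds}\label{S4}

We keep the assumptions of Section~\ref{S3} and the numbers $\Lambda,\alpha,\mu$. The main result is the following.

\begin{theorem}\label{Main}
If $f$ and $g$ have integer coefficients, then
\begin{equation}\label{EB}
\min\{1,\dist(x,\SOL)\}\le C\,(1+\|x\|)\,\|\m(x)\|^{1/\alpha}\quad\text{for all }x\in\R^n,
\end{equation}
with $C=2\Lambda^\mu$. In particular, \eqref{EB} holds with
\[
\alpha=\mathscr K(\nu,d)\qquad\text{and}\qquad C=2(4\nu dH)^{3\nu+2},
\]
and one may always take $\nu=n$.
\end{theorem}

\begin{proof}
Let $\delta$ be the left side of \eqref{EB}; we may assume $\delta>0$. Put $M:=\lfloor1/\delta\rfloor+1$, so that $\delta/2\le1/M<\delta$. Choose a cube $Q$ of side $1/M$, with vertices in $\frac1M\Z^n$, that contains $x$. It contains no solution.

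Let $\xi,\sigma,z$ be given by Proposition~\ref{Cube}. The polynomial $G_{\sigma,z}$ has integer coefficients, and its degree is at most $\alpha$ by Lemma~\ref{Size}. So $M^\alpha G_{\sigma,z}(z)$ is a nonzero integer. Since $\max\{1,\|\xi\|\}\le1+\|x\|$, we get
\[
(\delta/2)^\alpha\le M^{-\alpha}\le|G_{\sigma,z}(z)|\le\Lambda^{\mu\alpha}(1+\|x\|)^\alpha\|\m(x)\|.\qedhere
\]
\end{proof}

\begin{remark}
The theorem does not assume that a solution exists. A single point with $\|\m(x)\|<(C(1+\|x\|))^{-\alpha}$ therefore proves that $\mathrm{PCP}(f,g)$ is solvable. In Example~\ref{TwoStage}, neither $\alpha$ nor $C$ depends on the number of scenarios.
\end{remark}

For real coefficients, the rational grid is replaced by a cube in general position.

\begin{theorem}\label{Real}
For arbitrary real coefficients, \eqref{EB} holds with some $C>0$. Suppose moreover that the coefficients are algebraic integers in a number field of degree $D$, and that all conjugates of the $f_i$ and $g_i$ have length at most $H$. Then one may take
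\[
C=(24m)^{\nu+1}\Lambda^{D\mu}.
\]
\end{theorem}

\begin{proof}
For admissible $\sigma$, let $G_\sigma$ be the first coefficient in \eqref{R} that is not the zero polynomial. If $G_\sigma(z)\ne0$, then $G_{\sigma,z}=G_\sigma$. Put $\kappa:=\min_\sigma|\lc(G_\sigma)|>0$. We prove \eqref{EB} with
\begin{equation}\label{Ckappa}
C=(24m)^{\nu+1}\Lambda^\mu\kappa^{-1/\alpha}.
\end{equation}

Let $2\delta>0$ be the left side of \eqref{EB}. For $\theta\in[0,\delta]^n$, the cube $Q_\theta:=x-\theta+[0,\delta]^n$ contains $x$ and no solution. Its vertices are $\xi=x-\theta+\delta\epsilon$ with $\epsilon\in\{0,1\}^n$, and $(\xi_i)_{i\in T}$ depends on $\epsilon$ only through $(\epsilon_i)_{i\in T}$. The number of triples $(J,T,(\epsilon_i)_{i\in T})$ with $(J,T)$ admissible is at most
\[
L:=(4m)^{\nu+1}3^\nu.
\]
Put $\eta:=\delta/(5\nu L)$. By Lemma~\ref{Polya}, for each triple the inequality
\[
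|G_\sigma((\xi_i)_{i\in T})|\ge\kappa\eta^\alpha
\]
fails on a set of $\theta$ of relative measure at most $4/(5L)$. So some $\theta$ satisfies all these inequalities. Proposition~\ref{Cube}, applied to $Q_\theta$, gives
\[
\kappa\eta^\alpha\le\Lambda^{\mu\alpha}(1+\|x\|)^\alpha\|\m(x)\|.
\]
As $2\delta=10\nu L\eta$ and $10\nu L\le(24m)^{\nu+1}$, this proves \eqref{EB} with the constant \eqref{Ckappa}.

In the algebraic case, $\lc(G_\sigma)$ is a nonzero algebraic integer of the given field. Its conjugates are coefficients of the polynomials $R_\sigma$ built from the conjugate data. By \eqref{Sup} with $\rho=1$ and Cauchy's inequality, they have modulus at most $\Lambda^{\mu\alpha}$. The norm of $\lc(G_\sigma)$ is a nonzero integer, so $\kappa\ge\Lambda^{-(D-1)\mu\alpha}$. Substituting this in \eqref{Ckappa} gives the stated constant.
\end{proof}

On compact sets we obtain \eqref{PN} with the exponent $\alpha$ and a value for $c$.

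\begin{corollary}\label{Compact}
Let $C$ be as in Theorem~\ref{Main} or Theorem~\ref{Real}. Let $\rho\ge1$, and assume that $K:=[-\rho,\rho]^n$ contains a solution or that there is none. Then
\[
(4C\rho^2)^{-\alpha}\dist(x,\SOL)^\alpha\le\|\m(x)\|\quad\text{for all }x\in K.
\]
\end{corollary}

\begin{proof}
For $x\in K$, both $1+\|x\|$ and $\dist(x,\SOL)$ are at most $2\rho$. Hence $\dist(x,\SOL)\le2\rho\min\{1,\dist(x,\SOL)\}$, and \eqref{EB} applies.
\end{proof}

The usual exact penalization argument \cite{Cl} now gives a penalty parameter with only $O(\nu\log(\nu dH))$ bits, for the values \eqref{Par}.

\begin{corollary}
Let $f$ and $g$ have integer coefficients, let $\rho$ be a positive integer with $\rho+1\le H$, and assume that $K:=[-\rho,\rho]^n$ contains a solution. Let $\psi\colon K\to\R$ be $1$-Lipschitz, and let $\tau>8\rho^2\Lambda^\mu$. Then the minimizers of $\psi+\tau\|\m\|^{1/\alpha}$ on $K$ are exactly the minimizers of $\psi$ on $K\cap\SOL$.
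\end{corollary}

\begin{proof}
Append the pairs $(\rho\pm x_i,0)$ to $(f,g)$. The solution set becomes $K\cap\SOL$, and $\|\m\|$ is unchanged on $K$. The reach is still at most $\nu$, because a univariate polynomial either forms a whole chain or can be deleted from it without changing the covered set. By Corollary~\ref{Compact}, each $x\in K\setminus\SOL$ lies within distance $8\rho^2\Lambda^\mu\|\m(x)\|^{1/\alpha}$ of a point $x'\in K\cap\SOL$. Then $\psi(x')<\psi(x)+\tau\|\m(x)\|^{1/\alpha}$, which proves the assertion.
\end{proof}

The last result of this section gives an explicit constant for most members of a family of real problems, even if every member of the family is degenerate.

\begin{proposition}\label{Family}
Let $f_i,g_i\in\Z[t_1,\dots,t_b,x]$ have length at most $H$, degree at most $d$ in $x$, and degree at most $D$ in $t$, where $b,D\ge1$. Assume that the reach with respect to $x$ is at most $\nu$, and let $0<\varepsilon<1$. Then, for all $t\in[0,1]^b$ outside a set of measure at most $\varepsilon$, the problem with data $f(t,\cdot),g(t,\cdot)$ satisfies \eqref{EB} with
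\[
C=\Lambda^\mu\big(b\,(24m)^{\nu+1}/\varepsilon\big)^{D\mu+1}.
\]
\end{proposition}

\begin{proof}
Carry out the construction of Section~\ref{S3} over the ring $\Z[t]$. Each $\lc(G_\sigma)$ is then a nonzero polynomial $c_\sigma\in\Z[t]$ of degree at most $DE\le D\mu\alpha$. Almost every $t\in[0,1]^b$ has algebraically independent coordinates. Evaluation at such a point is injective on $\Z[t]$, so the specialized problem has $\kappa=\min_\sigma|c_\sigma(t)|$. Its data have length at most $H$.

With $L$ as in the proof of Theorem~\ref{Real}, put $\eta:=\varepsilon/(4bL)$. By Lemma~\ref{Polya}, $\kappa\ge\eta^{D\mu\alpha}$ outside a set of measure at most $4bL\eta=\varepsilon$. The assertion follows from \eqref{Ckappa} and $4L\le(24m)^{\nu+1}$.
\end{proof}

\section{Sharpness}\label{S5}

The examples in this section are variants of a classical chain of binomials; compare \cite[Example~1]{Ko} and \cite[Example~13]{JPT}. All of them have $m=n$.

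\begin{proposition}\label{Sharp}
Let $n\ge2$, $d\ge2$ and $H\ge3$ be integers.
\begin{enumerate}
\item[(i)] There is a problem with integer data of degree at most $d$ and length at most $H$, and with a solution in $K=[-2,2]^n$, that has the following property. If $c\,\dist(x,\SOL)^\beta\le\|\m(x)\|$ on $K$ for some $\beta>0$, then
\[
c\le2(H-1)^{-(d-1)d^{n-1}}.
\]
\item[(ii)] There is a problem with integer data of degree at most $d$ and length at most $3$ that has the following property. If
\[
c\min\{1,\dist(x,\SOL)\}^\beta\le(1+\|x\|)^{\beta'}\|\m(x)\|
\]
on $\R^n$ for some $c,\beta>0$, then $\beta'\ge(d-1)^2d^{n-2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let
\[
f_i:=x_{i+1}-x_i^d\quad(i<n),\qquad f_n:=x_n^{d-1}(x_n-2),\qquad g_1:=(H-1)x_1-1,
\]
and $g_i:=0$ for $i\ge2$. A solution has $x_1>0$, hence $x_i>0$ for all $i$, and hence $x_n\ge2$. Put $t:=1/(H-1)$ and $x:=(t,t^d,\dots,t^{d^{n-1}})$. Then
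\[
\dist(x,\SOL)\ge1\qquad\text{and}\qquad\|\m(x)\|=|f_n(x)|\le2t^{(d-1)d^{n-1}}.
\]
Replacing the last coordinate of $x$ by $2$ gives a solution in $K$.

(ii) Replace the first pair by $f_1:=x_1^{d-1}x_2-1$ and $g_1:=x_1$. A solution has $x_2>0$, so again $x_n\ge2$. For $\rho\ge1$, put $t:=\rho^{1-d}$ and $x:=(\rho,t,t^d,\dots,t^{d^{n-2}})$. Then $\|x\|=\rho$, $\dist(x,\SOL)\ge1$ and $\|\m(x)\|\le2\rho^{-(d-1)^2d^{n-2}}$. Now let $\rho\to\infty$.
\end{proof}

\begin{remark}
Consider all problems with integer data of degree at most $d$ and length at most $H$ that have a solution in $K=[-2,2]^n$. Let $c_*$ be the largest constant with which \eqref{PN} holds for all of them, for $\alpha=\mathscr K(n,d)$. Corollary~\ref{Compact} and Proposition~\ref{Sharp}(i) give
\[
\tfrac12d^n\log(H-1)-\log2\ \le\ \log\frac1{c_*}\ \le\ 2^{n-1}d^n\big((3n+2)\log(4ndH)+\log32\big).
\]
For fixed $n$ and $H\ge\max\{d,3\}$, both sides have order $d^n\log H$. Likewise, by Proposition~\ref{Sharp}(ii), the factor $(1+\|x\|)^\alpha$ in the $\alpha$th power of \eqref{EB} has an exponent of the right order in $d$. We do not determine the best factors depending on $n$ alone.
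\end{remark}

For bivariate data, the exponent \eqref{Par2} is exact.

\begin{proposition}\label{Graph}
Let $\Gamma$ be a graph on $\{1,\dots,n\}$ whose longest path has $\ell$ vertices. Consider the problems of degree at most $d$ in which each $\var(f_i)$ and each $\var(g_i)$ is an edge of $\Gamma$ or has at most one element. The least exponent with which all of them satisfy \eqref{PN} on compact sets is $d^\ell$. For integer data of length at most $H$, inequality \eqref{EB} holds with
\[
\alpha=d^\ell\qquad\text{and}\qquad C=2(4\ell dH)^{\ell(\ell+1)}.
\]
\end{proposition}

\begin{proof}
Take a chain $(i_1,p_1),\dots,(i_r,p_r)$. By induction on $a$, we have $\var(p_a)=\{i_a,i_{a+1}\}$ for $a<r$. Indeed, $p_1,\dots,p_{a-1}$ involve only the indices $i_1,\dots,i_a$, so $i_{a+1}$ must occur in $p_a$. The covered indices therefore form a path of $\Gamma$, and the reach is at most $\ell$. The upper bounds follow from Theorems~\ref{Main} and~\ref{Real} and Corollary~\ref{Compact}, with the values \eqref{Par2}.

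Conversely, number the vertices so that $1,\dots,\ell$ is a path. Let $f_i:=x_{i+1}-x_i^d$ for $i<\ell$ and $f_\ell:=-x_\ell^d$, and let all other components of $f$ and $g$ be zero. The origin is a solution, and every solution has $x_1\le0$. For $0<t\le1$, the point $x:=(t,t^d,\dots,t^{d^{\ell-1}},0,\dots,0)$ satisfies $\dist(x,\SOL)\ge t$ and $\|\m(x)\|=t^{d^\ell}$. Letting $t\to0$ rules out every exponent below $d^\ell$.
\end{proof}

\end{document}
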